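# How Many Layers Does a Graph Transformer Need? A Sharp Threshold on Dense Two-Community Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Substructure tokens have been proposed as a way to make deep graph transformers useful, but it has not been known how much one layer can contribute. We determine this for the dense stochastic block model with two balanced communities, $n$ nodes, $k$ labelled nodes and fixed signal strength $\lambda>1$. Our networks have width $d$, logarithmic precision, global attention, node identifiers and arbitrary node-wise computation. They see the graph only through attention and through up to $n^2/\log^6 n$ randomly sampled substructures of bounded size. We prove that after $L=O(\log n)$ layers, the largest fraction of label variance that a linear probe can explain is $n^{o(1)}\min\{1,(d+k)\lambda^{2L}/n\}$. When $d+k\le n^{1-\delta}$, community recovery therefore has a sharp threshold at depth $\log(n/(d+k))/\log\lambda^2$. To leading order, one layer is worth a factor $\lambda^2$ in width, and the sampled tokens save no layers. The lower bound needs no complexity conjecture and no bound on the weights.

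## 1 Introduction

In a graph transformer every node can attend to every other node. The usual reason for depth in graph networks, that information must travel along edges, does not apply. Zhao et al. (2023) therefore asked whether more layers help at all. They found that existing models stop improving at about twelve layers, and traced this to a decay in the capacity of attention to distinguish substructures. Their model DeepGraph adds sampled substructure tokens with local attention. It keeps improving up to 48 layers, including on CLUSTER, a benchmark that asks for the communities of a dense random graph given one labelled node in each (Dwivedi et al., 2020).

Their analysis concerns what a stack of layers can lose. It leaves open what the best stack can gain, whether great depth is ever necessary for such a task, and whether width or tokens can take its place.

In this work, we answer these questions for the two-community version of the task. The graphs have diameter two, so distance is no obstacle. Even so, the networks we study need

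$$L^*=\frac{\log\big(n/(d+k)\big)}{\log \lambda^2}$$

layers, up to a factor $1+o(1)$, whenever $d+k\le n^{1-\delta}$. The contributions, all for the model of Section 3, are the following.

- We show that the label information in a graph transformer grows by a factor of at most about $\lambda^2$ per layer, starting from a level set by the width and the number of labelled nodes.
- We show that ordinary softmax attention with a distance bias attains this rate. This gives the exact exponent of the capacity at every logarithmic depth, and the leading constant of the threshold.
- We show that both results are unchanged by a nearly quadratic number of randomly sampled substructure tokens. DeepGraph uses fewer than $n$.

## 2 Related Work

**Graph transformers.** Our model includes attention with a shortest-path bias (Ying et al., 2021; Zhao et al., 2023). Loukas (2020) used communication arguments to obtain depth–width bounds for message passing. For transformers, Sanford et al. (2024) give logarithmic depth lower bounds that depend on a conjecture in parallel computation. Yehudai et al. (2025) prove unconditional worst-case bounds on the product of depth and width, and Bechler-Speicher et al. (2026) study how tokenization affects depth. Our bound is average-case and unconditional, and it still forces logarithmic depth at width $n^{1-\delta}$.

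**Depth in statistical inference.** Celentano et al. (2020) and Montanari and Wu (2022) identify the optimal first-order method for a constant number of iterations. Baranwal (2026) studies the value of depth for local classifiers on sparse graphs. The closest results concern Gaussian spiked matrices. Simchowitz et al. (2018) show that overlap grows by at most a fixed power of $\lambda$ per matrix–vector query. Kacham and Woodruff (2023) show that $n^{2-\beta}$ linear measurements per round require $\Omega(\log n/\log\log n)$ rounds. We treat binary edges and nonlinear aggregation, and obtain the leading constant together with its dependence on width.

**Techniques.** Adding the contributions of separate players is standard in distributed estimation (Braverman et al., 2016; Barnes et al., 2020). Polyanskiy and Wu (2016) use transport inequalities to compare information quantities. Girish et al. (2023) analyse protocols by revealing additional directions. We choose such directions by an energy increment, as in Frieze and Kannan (1999). Our construction is randomized block Chebyshev iteration (see Musco and Musco, 2015). The main new result is that no network in our model improves on it.

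## 3 Preliminary

### 3.1 Graph and Substructure

Fix $\rho\in(0,1)$ and $\lambda>1$. The labels $x\in\{\pm1\}^n$ are uniform. Given $x$, the edges of an undirected graph are independent, with

$$\Pr(A_{ij}=1\mid x)=\rho+\lambda\sqrt{\rho(1-\rho)/n}\;x_ix_j .$$

The value $\lambda=1$ is the Kesten–Stigum threshold. The network is given the labels of a set $S$ of $k\ge0$ nodes, chosen independently of $(x,A)$.

A substructure is an induced subgraph. A *tokenizer* chooses a set $\Omega$ of node pairs, independently of $(x,A)$, such that each node lies in at most $n/\log^3n$ pairs. It reads $A_\Omega$ and builds any tokens from it. Up to a negligible failure probability, this covers $n^2/\log^6n$ random-walk neighbourhoods or uniformly sampled cycles, paths and stars of bounded size (Appendix C).

### 3.2 Transformer

An attention head adds up one term for each node $j$. The term depends on earlier hidden states and on $A_{ij}$. For the lower bound we keep only this property.

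**Definition 1.** A *graph transformer of depth $L$ and width $d$* starts from a record $\mathcal O_0$ containing its own randomness, $S$, $x_S$, $\Omega$ and $A_\Omega$. In layer $t$, node $i$ obtains

$$o_{t,i}=\bigoplus_{j\ne i} f_{t,i,j}(A_{ij},\mathcal O_{t-1}). \tag{1}$$

Here $\oplus$ is the operation of a commutative monoid with at most $2^{d\log^3n}$ elements, and the functions $f_{t,i,j}$ are arbitrary. The record $\mathcal O_t$ consists of $\mathcal O_{t-1}$ and all the $o_{t,i}$. The output is any function of $\mathcal O_L$.

Feed-forward maps, residual connections, normalization, identifiers and all computation on tokens are free in this definition. Softmax attention with hidden dimension $O(d)$, precision $O(\log n)$ and a shortest-path bias is covered (Appendix B). Encodings precomputed from the whole graph, such as Laplacian eigenvectors, are not.

Our constructions need much less. A *standard transformer* uses softmax attention with a distance bias, hidden dimension $O(d)$, precision $O(\log n)$, arbitrary node-wise feed-forward maps and no tokens. Its inputs are the known labels, Gaussian random features and a flag on one node.

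## 4 Theoretical Results

We first define a capacity that measures progress on the task. We then determine how it changes with depth, and derive the threshold.

### 4.1 Definition of Label Capacity

The attention capacity of Zhao et al. measures how far representations can move when the attention pattern changes. To decide whether a layer helps, we need to measure what they reveal about the labels.

**Definition 2.** For an output $Z\in\mathbb R^{n\times d}$, let $P_Z$ be the orthogonal projector onto its column space. The *label capacity* is

$$F(L,d)=\sup\ \frac1n\,\mathbb E|P_Zx|^2,$$

where the supremum is over all tokenizers and all graph transformers of depth $L$ and width $d$.

This is the fraction of label variance explained by the best linear probe, even one fitted in hindsight. It bounds the expected *overlap* $\operatorname{ov}(z)=\langle z,x\rangle^2/(n|z|^2)$ of every output vector $z$. A labelling with accuracy $a$ has overlap $(2a-1)^2$.

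### 4.2 Label Capacity Grows with Depth

**Theorem 1 (Upper bound on the capacity).** For every $\varepsilon>0$ there is $C=C(\rho,\lambda,\varepsilon)$ such that, for all large $n$ and all $L\ge0$, $d\ge1$ and $k$,

$$F(L,d)\le (\lambda^2+\varepsilon)^L\,\frac{d+k}{n}\,\log^Cn .$$

The proof is in Appendices A.1–A.4. The next theorem shows that neither the rate nor the starting level can be improved.

**Theorem 2 (Standard attention attains the bound).** Fix $\varepsilon\in(0,1)$ and $c>0$. For all large $n$, all $1\le d\le n$, all $k$ and all $L\le c\log n$, some standard transformer of depth $L$ and width $d$ satisfies

$$\frac1n\mathbb E|P_Zx|^2\ge \frac1{\log^4n}\min\Big\{1,\ (\lambda^2-\varepsilon)^L\,\frac{d+k}n\Big\}.$$

The proof is in Appendix A.5. For $L=O(\log n)$, the two theorems give

$$F(L,d)=n^{o(1)}\min\{1,(d+k)\lambda^{2L}/n\}.$$

### 4.3 The Depth Threshold

A probe fitted in hindsight is not a predictor. The same threshold nevertheless holds for a single vector of scores that the network must output itself.

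**Theorem 3 (Sharp depth threshold).** Fix $\delta,\varepsilon\in(0,1)$ and suppose $d+k\le n^{1-\delta}$.

1. If $L\le(1-\varepsilon)L^*$, then for large $n$ every graph transformer of depth $L$ and width $d$, with any tokenizer, has $\mathbb E\operatorname{ov}(z)\le n^{-\delta\varepsilon/3}$.
2. Some standard transformer of width $d$ and depth at most $(1+\varepsilon)L^*$ has $\operatorname{ov}(z)\to1-\lambda^{-2}$ in probability.

The proof is in Appendix A.6. For example, with a bounded number of labelled nodes, raising the width from a constant to $\sqrt n$ halves the required depth.

The tokens may carry far more bits about the graph than all the attention layers together, yet they do not move the threshold. On this task, any substantial saving in depth from sampled tokens must therefore come from another source, such as easier training.

## 5 Approach

### 5.1 An Optimal Network

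Let $Y=(A-\rho(\mathbf 1\mathbf 1^\top-I))/\sqrt{n\rho(1-\rho)}$. One standard layer can multiply an $n\times d$ matrix $V$ by $Y$, using two heads.

The first head is uniform and supplies $\sum_jV_j$. The second has bias $\log2$ at distance one and $0$ elsewhere, so it supplies

$$\frac{\sum_jV_j+(AV)_i}{n+\deg i}.$$

Applied to the flag on node 1, it also returns $(1+A_{i1})/(n+\deg i)$, which determines $\deg i$. The feed-forward map then computes $(YV)_i$.

Let $p_t$ be the Chebyshev polynomial of the first kind, and fix a small $\gamma>0$. By the three-term recurrence, $t$ layers compute $p_t(Y/(2+\gamma))V$. We start either from the known labels or from $d$ Gaussian columns. In the second case, a few layers of uniform attention merge the columns at the end.

### 5.2 Why No Network Is Faster

We divide the node pairs among many players, who simulate one layer per round of communication. The information about the labels is then bounded by a sum of contributions from groups of players.

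Each group holds so little signal that its posterior on the labels is a high-temperature Ising model. We couple the group's data to a nearby copy that is independent of the transcript, given the data on $\Omega$. The posterior barely changes, and the difference between the two copies is essentially of low rank. It follows that the group contributes no more than it would by multiplying its matrix by a few vectors. These contributions add up to the factor $\lambda^2$.

## 6 Conclusions

On dense two-community graphs, more layers are provably beneficial, and their value is exact to leading order. Each layer replaces a factor $\lambda^2$ in width, while sampled substructure tokens replace no constant fraction of the depth.

The results are asymptotic and concern representation rather than training. They make no numerical prediction for small benchmark graphs. Sparse graphs, more than two communities, and tokens found by searching the whole graph remain open.

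## References

- A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- M. Bechler-Speicher et al. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
- M. Braverman et al. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- J. Demmel, H. D. Nguyen. Parallel reproducible summation. *IEEE Trans. Comput.*, 2015.
- V. Dwivedi et al. Benchmarking graph neural networks. arXiv:2003.00982, 2020.
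- R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.
- P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.
- A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*, 2013.
- A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020.
- A. Montanari, Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
- C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
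- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. *NeurIPS*, 2024.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- G. Yehudai et al. Depth-width tradeoffs for transformers on graph tasks. *NeurIPS*, 2025.
- C. Ying et al. Do transformers really perform badly for graph representation? *NeurIPS*, 2021.
- H. Zhao, S. Ma, D. Zhang, Z.-H. Deng, F. Wei. Are more layers beneficial to graph transformers? *ICLR*, 2023.

## Appendix A. Proof of Theorems

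We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|V\|_{L^2}=(\mathbb E|V|^2)^{1/2}$. The vector $x^i$ is $x$ with coordinate $i$ flipped.

Fix $\eta\in(0,0.1)$. Constants $C$ may depend on $\rho,\lambda,\eta$, while the constant in $O(\eta)$ is absolute. Throughout, $n$ is large.

### A.1 Tools

We use the Gibbs variational inequality

$$\mathbb E_pf\le \mathrm{KL}(p\|q)+\log\mathbb E_qe^f. \tag{2}$$

We also use the inequality of Talagrand (1996). If $\mu$ is the image of a standard Gaussian under a $b$-Lipschitz map, then $W_2(p,\mu)^2\le2b^2\,\mathrm{KL}(p\|\mu)$ for all $p$.

For a symmetric matrix $M$, let $\nu_M(x)\propto e^{x^\top Mx/2}$ on $\{\pm1\}^n$. Suppose $\|M\|\le1/4$ and put $s=(1-2\|M\|)^{-1}$. Then

$$\operatorname{Ent}_{\nu_M}(f^2)\le\big(\tfrac12+C\|M\|\big)\sum_i\mathbb E_{\nu_M}\big(f(x)-f(x^i)\big)^2, \tag{3}$$

$$\operatorname{Var}_{\nu_M}f\le s\sum_i\mathbb E_{\nu_M}\operatorname{Var}(f\mid x_{-i}). \tag{4}$$

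These are the main theorems of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022), applied after shifting $M$ by a multiple of $I$.

Inequality (4) also holds with any external field. Hence the logarithmic moment generating function of $\nu_M$ has Hessian at most $sI$ everywhere. Since $\nu_M$ has mean zero, we obtain

$$\mathbb E_{\nu_M}e^{\langle a,x\rangle}\le e^{s|a|^2/2},\qquad \operatorname{Var}_{\nu_M}\big(\tfrac12x^\top\Delta x\big)\le s\,\mathbb E_{\nu_M}|\Delta x|^2\le4\|\Delta\|_F^2 \tag{5}$$

for every vector $a$ and every symmetric $\Delta$ with zero diagonal.

### A.2 From Layers to Players

**Smoothing the edges.** Let $\mu$ be the law of an affine function of a standard Gaussian, clipped to $[0,1]$. By choosing the slope large and adjusting the intercept, we give $\mu$ mean $\rho$ and variance $\sigma^2\ge\rho(1-\rho)/(1+\eta)$. Put $\theta=\lambda\sqrt{\rho(1-\rho)/n}\,/\sigma^2$.

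Given $x$, draw the $U_{ij}$ independently with density $1+\theta x_ix_j(U_{ij}-\rho)$ with respect to $\mu$. Set $A_{ij}=1$ if $U_{ij}$ exceeds an independent uniform threshold in $[0,1]$. This gives $A$ the correct law.

Now fix the thresholds, $S$, $\Omega$ and the network's randomness. All of these are independent of $(x,U)$, and our bounds will be uniform in them.

Let $J_{ij}=\operatorname{artanh}(\theta(U_{ij}-\rho))$, which determines $A_{ij}$. The density above equals $e^{J_{ij}x_ix_j}/\cosh J_{ij}$. For a set $E$ of pairs, let $J_E$ be the symmetric matrix that keeps the entries in $E$. The posterior of $x$ given $J_E$ is then exactly $\nu_{J_E}$. Moreover,

$$|J_{ij}|\le \frac C{\sqrt n},\qquad |\mathbb E[J_{ij}\mid x]|\le \frac Cn,\qquad \mathbb E[J_{ij}^2\mid x]\le(1+\eta+o(1))\frac{\lambda^2}n. \tag{6}$$

**Splitting the pairs.** Let $K=\lceil\log^3n\rceil$. Give each pair $\{i,j\}\notin\Omega$ the colour $i+j \bmod K^2$. Let $J_c$ be the matrix of colour $c$, and put $y_{c,i}=x_i(J_cx)_i$.

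Divide the colours into $K$ groups of $K$ colours each. For a given group, write $J=\sum_cJ_c$ and define the stacked operator $\mathbf Jv=(J_cv)_c\in\mathbb R^{Kn}$, with $c$ ranging over the group. Boldface always denotes this stacking. Put $\kappa=(1+2\eta)\lambda^2/K$.

**Lemma 1.** Given any $x$, with probability at least $1-n^{-10}$, all groups, colours and nodes satisfy

$$\|J\|,\ \|J_\Omega\|,\ |y_{c,i}|,\ |(J_\Omega x)_i|\le \frac C{\log n},\qquad \|\mathbf J\|^2\le\kappa .$$

*Proof.* Suppose $E$ has maximum degree at most $D$, where $n/\log^7n\le D\le n$. By (6), $\|\mathbb E[J_E\mid x]\|\le CD/n$. The matrix Bernstein inequality (Tropp, 2012) gives $\|J_E\|\le C\sqrt{D\log n/n}$ with probability $1-n^{-12}$. Hoeffding's inequality gives the same bound for each $|(J_Ex)_i|$. This proves the first four bounds, and also $\|J_c\|^2\le R:=C\log n/K^2$.

Next, $\|\mathbf J\|^2=\|\sum_cJ_c^2\|$. The summands are independent given $x$, and by (6) the expectation of their sum has norm at most $(1+\eta+o(1))\lambda^2/K$. Apply the matrix Chernoff bound to the matrices $J_c^2\,\mathbf 1\{\|J_c\|^2\le R\}$. Their sum has norm above $\kappa$ with probability at most $ne^{-1/(CKR)}=n^{-\omega(1)}$. ∎

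Whenever we discard the exceptional event below, the integrand is either $O(n^3)$ or has bounded moments of every fixed order. The second case covers exponentials of $y_{c,i}$ and $(J_\Omega x)_i$, by Hoeffding's lemma. The total error is $O(1/n)$, and we call it *negligible*.

**The protocol.** Player $c$ knows $J_c$, and everyone knows $J_\Omega$ and $x_S$. In round $t$, each player announces its part of the sum (1) for every node. Let $\Pi_t$ consist of $x_S$ and the announcements through round $t$. Then $(J_\Omega,\Pi_t)$ determines $\mathcal O_t$, and the entropy of the transcript satisfies

$$H(\Pi_t)\le n(1+tK^2d\log^3n). \tag{7}$$

Given $J_\Omega$, a value of $\Pi_t$ places a separate constraint on each $J_c$. The matrices $J_c$ are therefore independent given $(x,J_\Omega,\Pi_t)$. We call this the *rectangle property*.

We track the quantity

$$\iota_t=I(x;\Pi_t\mid J_\Omega),\qquad \iota_0\le k.$$

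**Lemma 2.** Let $\ell_{c,i}=\mathbb E[e^{-2y_{c,i}}\mid x,J_\Omega,\Pi_t]$.

(a) For every group, $I(x;\Pi_t\mid J,J_\Omega)\le\iota_t$.

(b) With the sum taken over all colours and nodes,
$$\iota_t\le\frac{1+O(\eta)}8\sum_{c,i}\mathbb E(\ell_{c,i}-1)^2+2k+1 .$$

*Proof.* (a) We compare the two chain-rule expansions term by term. For $\Pi_0$, we have $H(x_S\mid J,J_\Omega)\le H(x_S\mid J_\Omega)$.

In a later round, let $\mathcal P$ denote $J_\Omega$ together with the earlier transcript. Let $a$ be the announcements of the group and $b$ those of the other players. Then $a$ is a function of $(J,\mathcal P)$, and $b$ is independent of $J$ given $(x,\mathcal P)$. Hence

$$I(x;a,b\mid J,\mathcal P)=H(b\mid J,\mathcal P)-H(b\mid x,\mathcal P)\le I(x;b\mid\mathcal P)\le I(x;a,b\mid\mathcal P).$$

(b) Fix $J_\Omega$ and let $q_x$ be the law of $\Pi_t$ given $x$. The mutual information is $\sum_\pi\operatorname{Ent}_{\nu_{J_\Omega}}(q_\cdot(\pi))$. By (3) and Lemma 1, up to a negligible error,

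$$\iota_t\le\big(\tfrac12+o(1)\big)\sum_i\mathbb E\,h_i,\qquad h_i=\sum_\pi\Big(\sqrt{q_x(\pi)}-\sqrt{q_{x^i}(\pi)}\Big)^2 .$$

For $i\in S$, use $h_i\le2$. For $i\notin S$, the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$ gives

$$h_i\le\tfrac14\big[\mathrm{KL}(q_x\|q_{x^i})+\mathrm{KL}(q_{x^i}\|q_x)\big].$$

Substituting $x\mapsto x^i$ in the second term,

$$\mathbb E h_i\le\tfrac14\,\mathbb E\big[(1+e^{-2x_i(J_\Omega x)_i})\,\mathrm{KL}(q_x\|q_{x^i})\big].$$

The divergence is at most $C$ by data processing. By Lemma 1, we may replace the factor in parentheses by $2+o(1)$ at negligible cost.

Flipping $x_i$ multiplies the density of $J_c$ by $e^{-2y_{c,i}}$. Thus $\mathbb E[\ell_{c,i}\mid x,J_\Omega]=1$, and the rectangle property gives $q_{x^i}/q_x=\prod_c\ell_{c,i}$. Therefore

$$\mathbb E\,\mathrm{KL}(q_x\|q_{x^i})=\sum_c\mathbb E[\ell_{c,i}-1-\log\ell_{c,i}].$$

Finally, for all $\ell>0$,

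$$\ell-1-\log\ell\le\frac{(\ell-1)^2}{2(1-\eta)^2}+\Big(\log\frac{1-\eta}\ell\Big)_+ .$$

The last term is convex in $\ell$. By Jensen's inequality its expectation is at most $\mathbb E(2y_{c,i}-\eta)_+$, which is negligible. Collecting the factors proves (b). ∎

### A.3 The Contribution of One Group

Fix a group, and let $\mu_x$ be the law of $J$ given $x$. For $m\ge1$, call a finitely valued random variable $\Pi$ an *$(m,\iota)$-summary* if

$$H(\Pi)\le nm,\qquad I(x;\Pi\mid J,J_\Omega)\le\iota .$$

Write $\mathcal G(\Pi)$ for the $\sigma$-field generated by $(x,J_\Omega,\Pi)$. Let $\nu=\nu_{J_\Omega+J}$, and let $\tilde\nu$ be the law of $x$ given $(J,J_\Omega,\Pi)$. Then $\mathbb E\,\mathrm{KL}(\tilde\nu\|\nu)\le\iota$.

**Lemma 3.** If $0\preceq B\preceq I$ is a function of $(J,J_\Omega,\Pi)$, then

$$\mathbb E\,x^\top Bx\le2(1+\eta)\iota+C\,\mathbb E\operatorname{tr}B+1 .$$

The same holds with $J$ omitted throughout.

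*Proof.* Put $a=1/(1+\eta)$. When the norm bounds of Lemma 1 hold, (5) applies to $\nu$ with $s=1+o(1)$. For a standard Gaussian vector $g$,

$$\mathbb E_\nu e^{ax^\top Bx/2}=\mathbb E_g\mathbb E_\nu e^{\sqrt a\langle B^{1/2}g,x\rangle}\le\det(I-asB)^{-1/2}\le e^{C\operatorname{tr}B}.$$

Apply (2) to $\tilde\nu$ and $\nu$, and take expectations. ∎

Call a vector *spread* if its restriction to each residue class modulo $K^2$ has squared norm at most $\lceil n/K^2\rceil$. The vector $x$ is spread.

**Lemma 4 (Decoupling).** Let $\Pi$ be an $(m,\iota)$-summary and $\mathcal G=\mathcal G(\Pi)$. There is a random matrix $J'$ with the following properties.

(a) $(J_\Omega,J')$ has the law of $(J_\Omega,J)$, and $J'$ is independent of $x$ given $(J,J_\Omega,\Pi)$.

(b) The difference $\Delta=J-J'$ satisfies $\mathbb E\|\Delta\|_F^2\le Cm$.

(c) Let $v$ be a spread vector and let $\varphi_{c,i}$ be 1-Lipschitz functions, all $\mathcal G$-measurable. Let $\Phi_{c,i}(M)$ be $\varphi_{c,i}((M_cv)_i)$ minus its mean under $M\sim\mu_x$. Then
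$$\big\|\mathbb E[\Phi(J')\mid\mathcal G]\big\|_{L^2}^2\le C(\iota+m)/K^2 .$$

*Proof.* Given $(J_\Omega,\Pi)$, take a $W_2$-optimal coupling of $\operatorname{Law}(J\mid J_\Omega,\Pi)$ with $\operatorname{Law}(J\mid J_\Omega)$. Draw $J'$ from this coupling given $J$, using fresh randomness. This gives (a), and it makes $J'$ independent of $\Pi$ given $J_\Omega$.

Let $\mu_0$ be the law of $J$ when all $U_{ij}$ are independent with law $\mu$. It is a $(C/\sqrt n)$-Lipschitz image of a Gaussian. By convexity,

$$\mathbb E\,\mathrm{KL}(\operatorname{Law}(J\mid J_\Omega)\|\mu_0)\le\mathbb E\,\mathrm{KL}(\mu_x\|\mu_0)\le Cn .$$

Conditioning also on $\Pi$ adds at most $H(\Pi)\le nm$. Talagrand's inequality and the triangle inequality through $\mu_0$ give (b).

For (c), let $\nu'=\nu_{J_\Omega+J'}$ and $D=\mathrm{KL}(\operatorname{Law}(J'\mid\mathcal G)\|\mu_x)$. Consider the comparison law in which $(J_\Omega,\Pi,J')$ keeps its distribution but $x$ is drawn from $\nu'$. Under this law, $(x,J_\Omega,J')$ is distributed as $(x,J_\Omega,J)$, and $\Pi$ is independent of $(x,J')$ given $J_\Omega$. So under the comparison law, $J'$ has law $\mu_x$ given $\mathcal G$. The chain rule and then convexity give

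$$\mathbb ED\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(x\mid J_\Omega,\Pi,J')\,\|\,\nu'\big)\le\mathbb E\,\mathrm{KL}(\tilde\nu\|\nu').$$

By (2),

$$\mathrm{KL}(\tilde\nu\|\nu')=\mathrm{KL}(\tilde\nu\|\nu)+\mathbb E_{\tilde\nu}\log\frac\nu{\nu'}\le2\,\mathrm{KL}(\tilde\nu\|\nu)+\log\mathbb E_\nu\frac\nu{\nu'} .$$

Let $\psi(u)$ be the logarithm of the partition function of $\nu_{J_\Omega+J+u\Delta}$. The last term above equals $\psi(1)+\psi(-1)-2\psi(0)$. Outside an event of probability $2n^{-10}$, the matrices $J_\Omega+J+u\Delta$ have norm at most $1/4$ for $|u|\le1$, and then (5) gives $\psi''\le4\|\Delta\|_F^2$. On the exceptional event, $\mathrm{KL}(\tilde\nu\|\nu')=O(n^{3/2})$. Hence

$$\mathbb ED\le2\iota+Cm .$$

Now condition on $\mathcal G$ and fix $a\in\mathbb R^{Kn}$. Changing an entry $\{i,j\}$ of colour $c$ changes $\langle a,\Phi\rangle$ by at most $C(|a_{c,i}v_j|+|a_{c,j}v_i|)/\sqrt n$. For fixed $c$ and $i$, the index $j$ stays in one residue class. Since $v$ is spread, the squares of these bounds sum to at most $C|a|^2/K^2$.

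The bounded differences inequality under the product measure $\mu_x$, together with (2), gives

$$\langle a,\mathbb E[\Phi(J')\mid\mathcal G]\rangle\le D+C|a|^2/K^2 .$$

Optimizing over $a$ yields $|\mathbb E[\Phi(J')\mid\mathcal G]|^2\le CD/K^2$. Taking expectations proves (c). ∎

One application of Lemma 4 would lose a constant factor in every layer. The next proof applies it repeatedly to remove that loss.

**Proposition 5.** Let $\Pi$ be an $(m,\iota)$-summary, and put $\ell_{c,i}=\mathbb E[e^{-2y_{c,i}}\mid\mathcal G(\Pi)]$. Summing over the colours of the group and all nodes,

$$\sum_{c,i}\mathbb E(\ell_{c,i}-1)^2\le(1+O(\eta))\frac{8\lambda^2}K\,\iota+m\log^Cn .$$

*Proof.* **Step 1: an increasing sequence of subspaces.** We construct summaries $\Pi^j$ and increasing projectors $P_j$, with $P_j$ determined by $\Pi^j$. Start from $\Pi^0=\Pi$, $m_0=m$ and $P_0=0$.

Given the $(m_j,\iota)$-summary $\Pi^j$, apply Lemma 4 to obtain $J'_j$ and $\Delta_j$. Define

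$$B_j=\mathbb E\big[\boldsymbol\Delta_j^\top\boldsymbol\Delta_j\,\mathbf 1\{\|\boldsymbol\Delta_j\|^2\le4\kappa\}\ \big|\ J,J_\Omega,\Pi^j\big].$$

Then $0\preceq B_j\preceq4\kappa I$ and $\mathbb E\operatorname{tr}B_j\le Cm_j$. By Lemmas 1 and 4(a), every $\mathcal G(\Pi^j)$-measurable vector $v$ with $|v|^2\le n$ satisfies

$$\mathbb E|\boldsymbol\Delta_jv|^2\le\mathbb E\,v^\top B_jv+O(1/n). \tag{8}$$

Take orthonormal eigenvectors of $B_j$ for its eigenvalues above $\eta^2\kappa$. Their expected number is at most $CKm_j$. Round their coordinates to multiples of $n^{-3}$, and append the list to $\Pi^j$ to form $\Pi^{j+1}$.

The list is a function of $(J,J_\Omega,\Pi^j)$, so the conditional information about $x$ is unchanged. Each rounded vector costs $O(n\log n)$ in entropy. Thus $\Pi^{j+1}$ is an $(m_{j+1},\iota)$-summary with $m_{j+1}=CKm_j\log n$.

Let $P_{j+1}$ project onto the span of the range of $P_j$ and the restrictions of the rounded vectors to all residue classes modulo $K^2$. Every $P_j$ is block diagonal with respect to these classes, so $(I-P_j)x$ is spread. Each selected eigenvector lies within $n^{-5/2}$ of the range of $P_{j+1}$, so

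$$(I-P_{j+1})B_j(I-P_{j+1})\preceq2\eta^2\kappa I. \tag{9}$$

Stop after $N=\lceil\eta^{-2}\rceil$ steps. All the quantities $m_j$, $\mathbb E\operatorname{tr}P_j$ and $\mathbb E\operatorname{tr}B_j/(\eta^2\kappa)$ are at most $m\log^Cn$. Put

$$\tau^2=2(1+\eta)\iota+m\log^Cn,$$

with $C$ large enough that each use of Lemma 3 below gives the bound $\tau^2$.

**Step 2: a small increment.** By orthogonality and Lemma 3,

$$\sum_{j<N}\mathbb E|(P_{j+1}-P_j)x|^2=\mathbb E|P_Nx|^2\le\tau^2 .$$

Choose $j$ whose term is at most $\eta^2\tau^2$, and let

$$v=(I-P_j)x=(P_{j+1}-P_j)x+(I-P_{j+1})x .$$

For the first piece use $B_j\preceq4\kappa I$. For the second use (9) and Lemma 3. With (8), this gives

$$\|\boldsymbol\Delta_jv\|_{L^2}\le(2+\sqrt2+o(1))\,\eta\sqrt\kappa\,\tau\le4\eta\sqrt\kappa\,\tau .$$

**Step 3: the linear term.** Let $\bar{\mathbf J}=\mathbb E[\mathbf J\mid x]$. By (6), $\|\bar{\mathbf J}\|\le CK^{-3/2}=o(\sqrt\kappa)$. Decompose

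$$(\mathbf J-\bar{\mathbf J})x=(\mathbf J-\bar{\mathbf J})P_jx+\boldsymbol\Delta_jv+(\mathbf J_j'-\bar{\mathbf J})v .$$

By Lemma 1, the first term has $L^2$ norm at most $(1+o(1))\sqrt\kappa\,\tau$. Step 2 bounds the second. By Lemma 4(c), the conditional mean of the third given $\mathcal G(\Pi^j)$ has $L^2$ norm at most $C\tau/K=o(\sqrt\kappa\,\tau)$. Since $\mathcal G(\Pi)\subseteq\mathcal G(\Pi^j)$,

$$\big\|\mathbb E[(\mathbf J-\bar{\mathbf J})x\mid\mathcal G(\Pi)]\big\|_{L^2}\le(1+5\eta)\sqrt\kappa\,\tau. \tag{10}$$

**Step 4: the remainder.** Let $r(y)=e^{-2y}-1+2y$. Since $\mathbb E[e^{-2y_{c,i}}\mid x]=1$,

$$e^{-2y_{c,i}}-1=-2\big(y_{c,i}-\mathbb E[y_{c,i}\mid x]\big)+\big(r(y_{c,i})-\mathbb E[r(y_{c,i})\mid x]\big).$$

The conditional mean of the first part is bounded by twice (10).

In the second part, replace $r$ by the function $\bar r$ obtained by clipping its argument to $[-\eta,\eta]$. By Lemma 1 the change is negligible, and $\bar r$ is $5\eta$-Lipschitz. Define $y'_{c,i}$ from $J'_0$ as $y_{c,i}$ is defined from $J$. By (8) and Lemma 3,

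$$\|\bar r(y)-\bar r(y')\|_{L^2}\le5\eta\|\boldsymbol\Delta_0x\|_{L^2}\le(10\eta+o(1))\sqrt\kappa\,\tau .$$

By Lemma 4(c) with $v=x$, the conditional mean of $\bar r(y')-\mathbb E[\bar r(y)\mid x]$ has $L^2$ norm at most $C\tau/K$.

Altogether, $\|\ell-\mathbf 1\|_{L^2}\le2(1+11\eta)\sqrt\kappa\,\tau$. Squaring proves the proposition. ∎

### A.4 Proof of Theorem 1

Fix $t\ge1$ and a group. Let $\Pi$ consist of $\Pi_{t-1}$ and the group's own announcements in round $t$. These announcements are functions of $(J,J_\Omega,\Pi_{t-1})$. By Lemma 2(a) and (7), $\Pi$ is a $(td\log^Cn,\ \iota_{t-1})$-summary.

By the rectangle property, the other announcements of round $t$ do not change the conditional law of $J$ given $\mathcal G(\Pi)$. So the numbers $\ell_{c,i}$ in Proposition 5 are those of Lemma 2. Summing over the $K$ groups and applying Lemma 2(b),

$$\iota_t\le(1+O(\eta))\,\lambda^2\,\iota_{t-1}+(td+k)\log^Cn .$$

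Choose $\eta$ so that the coefficient of $\iota_{t-1}$ is at most $\lambda^2+\varepsilon/2$. Since $\iota_0\le k$,

$$\iota_L\le(L+1)^2(\lambda^2+\varepsilon/2)^L(d+k)\log^Cn\le(\lambda^2+\varepsilon)^L(d+k)\log^{C'}n .$$

The projector $P_Z$ is a function of $(J_\Omega,\Pi_L)$ and has trace at most $d$. Lemma 3, with $J$ omitted, gives $\mathbb E|P_Zx|^2\le C(\iota_L+d)$. Dividing by $n$ completes the proof. ∎

### A.5 Proof of Theorem 2

We use the following fact (Knowles and Yin, 2013). Let $\sqrt n\,W$ be symmetric with zero diagonal, and with independent, centred, uniformly bounded entries of unit variance above the diagonal. Let $v$ be a deterministic unit vector. Then $\|W\|\to2$, and for each fixed $s>1$ the top eigenvalue of $W+svv^\top$ tends to $s+1/s$. Both limits hold in probability.

Given $x$, the matrix $Y$ is within $o(1)$ in norm of such a matrix, with $s=\lambda$ and $v=x/\sqrt n$. Indeed, normalizing the variances adds only independent centred entries of size $O(1/n)$. So the top eigenvalue of $Y$ tends to $\lambda+1/\lambda$. By interlacing, the others lie in $[-2-o(1),2+o(1)]$.

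Let $u$ be a top unit eigenvector of $Y$. The top eigenvalue is convex in $s$, with subgradient $\langle u,v\rangle^2$ at $s=\lambda$. Hence

$$\operatorname{ov}(u)\to1-\lambda^{-2}. \tag{11}$$

Put $M=p_L(Y/(2+\gamma))$, and recall that $p_L(y)\ge\frac12(y+\sqrt{y^2-1})^L$ for $y\ge1$. For small $\gamma$, with high probability, $M$ has norm at most one on $u^\perp$, and $Mu=au$ with

$$a\ge1,\qquad a^2\ge\tfrac14(\lambda^2-\varepsilon)^L .$$

The estimates below all hold with high probability, and $c_1>0$ denotes a constant that may change from line to line.

**Case $k\le d\log n$.** Output $Z=MG$, where $G$ is a standard Gaussian $n\times d$ matrix. Given the graph and labels, $Z^\top x\sim N(0,|Mx|^2I_d)$. By (11), $|Mx|^2\ge c_1a^2n$. Therefore

$$|Z^\top x|^2\ge \frac{c_1a^2nd}{\log n},\qquad \|Z\|\le a|G^\top u|+\|G\|\le a\sqrt{d\log n}+3\sqrt n .$$

Since $|P_Zx|\ge|Z^\top x|/\|Z\|$, we get $|P_Zx|^2/n\ge c_1\min\{1,a^2d/n\}/\log^2n$. This suffices because $d+k\le d(1+\log n)$.

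**Case $k>d\log n$.** Let $g$ equal $x$ on $S$ and zero elsewhere. Output $z=(I+M)g$.

By symmetry we may take $S$ to be a uniformly random $k$-set. For any vector $b$ determined by $(x,A)$, the inner product $\langle g,b\rangle$ then has conditional mean $k\langle x,b\rangle/n$ and conditional variance at most $k|b|^2/n$.

Apply this with $b=u$ and with $b=(I+M)x$. Using $I+M\succeq0$, (11) and $k\to\infty$, we obtain

$$|\langle g,u\rangle|=\Theta(k/\sqrt n),\qquad\langle z,x\rangle\ge c_1ak. \tag{12}$$

Thus $|z|^2\le4k+Ca^2k^2/n$, and $\operatorname{ov}(z)\ge c_1\min\{1,a^2k/n\}$.

In both cases the recurrence has $O(\log n)$ steps. It amplifies magnitudes and rounding errors by at most $n^{O(1)}$, so $O(\log n)$ bits of precision preserve these estimates. ∎

### A.6 Proof of Theorem 3

**Part 1.** Choose $\varepsilon'$ so that $(\lambda^2+\varepsilon')^{1-\varepsilon}\le(\lambda^2)^{1-\varepsilon/2}$. Theorem 1 gives

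$$\mathbb E\operatorname{ov}(z)\le\Big(\frac{d+k}n\Big)^{\varepsilon/2}\log^Cn\le n^{-\delta\varepsilon/3}.$$

**Part 2.** Run the construction of Appendix A.5 for $\lceil(1+\varepsilon/2)L^*\rceil$ layers. If $\gamma$ is small enough, then $a^2(d+k)/n\ge n^{2\beta}$ for a constant $\beta>0$.

If $k>d\log n$, then by (12) the component of $z$ along $u$ has size $\Theta(ak/\sqrt n)$. The remainder has norm at most $2\sqrt k$. So $z/|z|=\pm u+o(1)$, and (11) gives the claim.

If $k\le d\log n$, then $Z=ub^\top+R$, where $b=aG^\top u$ satisfies $|b|^2\ge n^{1+\beta}$ and $\|R\|\le3\sqrt n$. Hence the top eigenvector $\hat u$ of $ZZ^\top$ is $\pm u+o(1)$. The ratio of the second eigenvalue to the first is $O(n^{-\beta})$.

An independent Gaussian vector $z$ has $|\langle z,\hat u\rangle|\ge|z|/n$ with high probability. After $\lceil2/\beta\rceil$ multiplications by $ZZ^\top$, its direction is therefore $\pm u+o(1)$.

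Each multiplication takes one layer. Uniform attention supplies $\sum_jz_jZ_j$, and node $i$ takes the inner product with $Z_i$. Precision $O(\log n)$ again suffices. Since $L^*\to\infty$, the total depth is at most $(1+\varepsilon)L^*$, and (11) completes the proof. ∎

## Appendix B. Softmax Attention in Definition 1

With probability $1-e^{-\Theta(n)}$ the graph has diameter two. The distance between distinct nodes is then $2-A_{ij}$, so a shortest-path bias is a function of $A_{ij}$. The exceptional event does not affect our bounds. A degree encoding costs one extra layer.

With $p$-bit fixed-point weights and values, the numerators and denominator of each head are integer sums. They fit in $O(d(p+\log n))$ bits.

Floating-point weights with $p$-bit mantissas and exponents can be handled by binned summation (Demmel and Nguyen, 2015). Store the largest exponent. For each of the $p$ highest exponent values starting from it, store the exact sums of the terms with that exponent. Smaller terms underflow. Merging two such records is associative and commutative, and a record has $O(dp(p+\log n))$ bits. This covers very large logits and hard masks.

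Attention to or from a substructure token depends only on its node set and on earlier hidden states. Both are functions of $\mathcal O_{t-1}$, so this attention is free in Definition 1.

## Appendix C. Substructure Sampling

For each token, draw a list of $C\log n$ independent uniform nodes, and put all pairs from the list into $\Omega$.

To sample a random walk of bounded length, start at the first node. Repeatedly move to the next node in the list that is adjacent to the current one. All degrees exceed $\rho n/2$ except with exponentially small probability. For large $C$, the list therefore suffices with probability $1-O(n^{-10})$, and each step goes to a uniform neighbour.

To sample a uniform induced copy of a fixed pattern, cut the list into tuples and take the first tuple that induces the pattern. By the bounded differences inequality, a constant fraction of all tuples do so, except with exponentially small probability. The same failure bound follows.

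In both cases, the token and its induced subgraph are functions of $A_\Omega$ and the list. With at most $n^2/\log^6n$ tokens, a Chernoff bound shows that each node lies in $O(n/\log^4n)$ pairs of $\Omega$. The total failure probability is $O(n^{-8})$, which Theorem 1 absorbs. Any further selection from this pool, such as a greedy rule for even coverage, is also a function of $A_\Omega$ and the network's randomness.
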